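# The Exponents of Hierarchy: A Classification for Self-Similar Monotone Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine every exponent with which the loop gain of a self-similar voting hierarchy can grow. Our hierarchies have independent voters and finitely many types of block. Each block passes up one sign by a deterministic monotone rule, and the final verdict is unbiased at zero mismatch. We prove that a gain $N^{\nu+o(1)}$ at population $N$ is possible if and only if $0\le\nu<1/2$ and $\nu$ is the limit of a computable sequence of rationals. Every such exponent, including uncomputable ones, is attained by simple-majority committees with default tie-breaking, using a fixed number of types. We then show that no algorithm decides whether the resulting feedback loop is linearly stable at every depth. When a transmission loss is supplied with the hierarchy, no algorithm separates global convergence from instability at large depth. Finally, we carry the construction to percolation and to the ferromagnetic Ising and Potts models. On planar hierarchical lattices with finitely many substitution rules and one uniform coupling, the critical point can be the self-dual point while the exponent of the critical window is any limit-computable number in an explicit interval.

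## I. Introduction: From the Rule to the Phase

Large populations seldom decide in a single count. Wards report to districts and districts to assemblies, with each level keeping only the verdict of the one below [2]. Statistical physics uses the same architecture in its hierarchical lattices, on which real-space renormalisation is exact [3]. In both settings the appeal is that a finite rule, repeated at every scale, ought to tell us how the whole behaves.

McCaul [1] has recently placed such hierarchies inside a feedback loop, in which the verdict of a population revises the dynamics that the population is judging. A flat majority of $N$ voters has gain of order $\sqrt N$, and destabilises the loop once $N$ is large. More generally, a gain $N^\nu$ fixes the coefficient in the logarithmic number of attenuating layers needed to restore stability. McCaul sorts aggregation rules into universality classes by one renormalisation eigenvalue, the slope of a block repeated throughout the hierarchy. Institutions contain more than one kind of committee, however. Which exponents can then occur, and can the phase still be calculated from the rules?

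Here we answer both questions for deterministic monotone hierarchies with finitely many block types and an unbiased verdict, defined in Sec. II. Section III shows that committees which break ties by default can run any computer program, one step per layer. Section IV uses this to prove the classification: the possible exponents are exactly the limit-computable numbers in $[0,1/2)$. Section V proves that the phase is undecidable. Section VI obtains uncomputable exponents for percolation, Ising and Potts models on hierarchical lattices, and Sec. VII concludes. The estimates are proved in the appendices.

The closest result in physics is that of Watson, Onorati and Cubitt [4], who constructed an uncomputable renormalisation flow for a quantum Hamiltonian with undecidable spectral gap [5]. Classical hierarchical lattices were known to have chaotic flows when their interactions compete [6]. For percolation with a single substitution rule, the exponents come from algebraic multipliers, and Neroli has characterised the resulting universality classes [7]. Our models are classical and unfrustrated, with a finite-dimensional renormalisation map. We know of no earlier uncomputable exponent in such a model. The form of the classification follows Hochman and Meyerovitch, who characterised the entropies of multidimensional shifts of finite type by a computability condition [8].

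On the computational side, Korda has proved that stability of polynomial vector fields is undecidable [9], and Moosbrugger has made a polynomial map run a counter machine in discrete time [10]. Like Moosbrugger, we store counters in logarithms and select operations with flags. His errors are summable because an unbounded integer unit is squared at every step. Our variables are probabilities, our maps are monotone, and the output must change a macroscopic response, so we need a different way to control errors.

## II. The Normal Form with Several Block Types

We use the scalar census map of Ref. [1]. A state $x_k$ relaxes under a mandate $\theta_k$, and the mismatch $e_k$ drives the next revision:

$$x_{k+1}=rx_k+(1-r)s\theta_k,\qquad e_k=x_{k+1}-b\theta_k,\qquad \theta_{k+1}=\theta_k+\alpha a^{L-1}R_L(e_k).\tag{1}$$

Here $0<r<1$, $b>s>0$ and $\alpha>0$. The function $R_L$ is the mean verdict of a hierarchy of depth $L$, and $0<a\le1$ is the fraction transmitted per link. Voters are independently positive with probability $p=(1+\tanh\beta e)/2$, where $\beta>0$. With loop gain $K=\alpha a^{L-1}R_L'(0)$, the origin is linearly stable for $0<K<K_c$ and unstable for $K>K_c$, where [1]

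$$K_c=\frac{2(1+r)}{(1+r)b-(1-r)s}.\tag{2}$$

A *self-similar hierarchy* has finitely many *types*, one of which is the root. Each type has a finite list of *seats*, each labelled by a type, and a nonconstant monotone Boolean rule that turns the signs in those seats into one sign. A block at level zero is a single voter, whatever its type. A block at level $\ell+1$ fills each seat with a separate level-$\ell$ block of the stated type. No voter is counted twice.

If $P_j^{(\ell)}(p)$ is the probability that a level-$\ell$ block of type $j$ is positive, then

$$P_j^{(0)}=p,\qquad P_j^{(\ell+1)}=F_j\big(P_1^{(\ell)},\dots,P_d^{(\ell)}\big),\tag{3}$$

where the polynomial $F_j$ is the mean response of rule $j$. This is an exact renormalisation map. We write $u_L(p)$ for its root component and $N_L$ for the population of a root block at level $L$. Thus $R_L=2u_L-1$.

The hierarchy is *balanced* if $u_L(1/2)=1/2$ for every $L$, which is the condition for the origin to be a fixed point of Eq. (1). Its loop gain is then $K=\alpha\beta a^{L-1}G_L$, with $G_L=u_L'(1/2)$. We say that it has *gain exponent* $\nu$ if $N_L\to\infty$ and

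$$\nu=\lim_{L\to\infty}\frac{\ln G_L}{\ln N_L}.\tag{4}$$

Our examples use a much smaller class. In a *majority hierarchy*, each rule is a finite tree of simple-majority committees. A committee either has odd size or is a pair with a fixed default in case of a tie. Default tie-breaking is the mechanism studied by Galam [2]. A pair that defaults to the negative sign computes AND ($\wedge$), and one that defaults to the positive sign computes OR ($\vee$). We also use a *relay* type, which copies a single seat of its own type and so has value $p$ at every level.

Suppose first that every rule is symmetric under reversal of all signs. All types are then unbiased at $p=1/2$, so Eq. (3) sits at a fixed point. Both $G_L$ and $N_L$ are row sums of powers of nonnegative rational matrices. If the population grows exponentially, $\nu$ is a ratio of logarithms of algebraic numbers. This is the eigenvalue scheme of Ref. [1] in matrix form. With ties, the root can remain balanced while the other types never settle.

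## III. Result I: Ties Let a Hierarchy Compute

It costs little to include a parameter that we shall need in Sec. VI. For an integer $q\ge1$ and $x,x'\in[0,1]$, put

$$\bar x=\frac{1-x}{1+(q-1)x},\qquad x\wedge x'=xx',\qquad x\vee x'=\overline{\bar x\,\bar x'},\qquad p_c=\frac1{1+\sqrt q}.\tag{5}$$

The bar is a decreasing involution with fixed point $p_c$. Voting is the case $q=1$, where $\bar x=1-x$ and $p_c=1/2$. For general $q$, a rule built from $\wedge$ and $\vee$ acts in Eq. (3) through Eq. (5). Two types $y,y^*$ form a *dual pair* if their values obey $y^*_\ell(\bar p)=\overline{y_\ell(p)}$ at every level.

A *counter program* acts on finitely many nonnegative integers, initially zero. It has two kinds of instruction, and each outcome of an instruction names the next one.

- An *increment* adds one to a counter.
- A *test* subtracts one from a positive counter. If the counter is zero, the test instead loads a constant, an outcome we call a *reset*.

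All the constants are zero except one, the *input* $\omega$, which is loaded once at the start. Such programs are universal [11]. We represent halting by an endless loop, so every run is infinite.

We *refresh* a program by inserting, before each instruction, a routine that moves each counter in turn into a spare counter and back. Mark any nonempty set of instructions of the refreshed program. Let $\chi_\ell=1$ if step $\ell$ executes a marked instruction, and $\chi_\ell=0$ otherwise.

**Theorem 1.** *For every $q$, program and marking, there is a finite system of types, with rules built from $\wedge$ and $\vee$, containing a dual pair $y,y^*$ such that*

$$|y_{\ell+1}(p_c)-\chi_\ell|\le\tfrac14\qquad(\ell\ge0).\tag{6}$$

*If the sum of the counters tends to infinity, the running average of these errors tends to zero. The number of types does not depend on $q$ or $\omega$. For $q=1$ the rules can be computed from the program and marking.*

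Appendices B and C give the proof, which has three ingredients. First, at $p_c$ the type $y^*$ supplies the negation of $y$, so monotonicity places no restriction on the logic. This is von Neumann's double-line device [12]. Second, a counter of value $c$ is stored as a probability proportional to $p_c^{\,c}$. For voting, AND with a relay halves a probability, and OR of two independent copies nearly doubles a small one.

Third, errors must be controlled for ever using rules of fixed accuracy. The error introduced at a step is exponentially small in the value of the counter being addressed. Moving a counter therefore incurs a small total error, however large the counter is, and emptying it erases the error it has accumulated.

The refresh also lets us prescribe how often the output is on. A real number is *limit-computable* if it is the limit of a computable sequence of rationals, with no condition on the rate of convergence. An uncomputable example is $\sum_k2^{-k-3}$, summed over the indices $k\ge0$ of halting programs.

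**Lemma 2.** *There is one program, with one marking, that has the following property. If $\omega$ encodes a computable sequence of rationals in $[0,1]$ with limit $\rho$, then the sum of the counters tends to infinity and the marked steps have limiting frequency $\rho$.*

That limit-computable numbers are the densities of computable sets is due to Jockusch and Schupp [13]. We need the density measured in the running time of the machine itself, which Appendix D supplies.

## IV. Result II: The Classification Theorem

**Theorem 3.** *There is an absolute constant $d_0$ such that, for a real number $\nu$, the following are equivalent.*

1. *$\nu$ is the gain exponent of a balanced self-similar hierarchy.*
2. *$\nu$ is the gain exponent of a balanced majority hierarchy with at most $d_0$ types.*
3. *$0\le\nu<1/2$ and $\nu$ is limit-computable.*

Clearly (2) implies (1). For (1) implies (3), Appendix A shows that a balanced hierarchy with at most $n$ seats per rule obeys

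$$1\le G_L\le N_L^{(n-1)/(2n-1)}.\tag{7}$$

Hence $0\le\nu<1/2$. The rationals $G_L$ and integers $N_L$ can be computed from the rules, so Eq. (4) makes $\nu$ limit-computable. Equation (7) is an amplification bound of the kind Boppana proved for AND/OR formulas [14]. The substance of the theorem is that there is no further restriction.

To prove this we let the program turn amplification on and off. A *switch* is a rule with $S\ge2$ root seats and one seat each of types $y$ and $y^*$. Its response $H(u,y,y^*)$ must be smooth and nondecreasing in each argument on $[0,1]^3$. With $h_y(u)=H(u,y,\bar y)$, we also require

$$\begin{gathered}H(\bar u,\overline{y^*},\bar y)=\overline{H(u,y,y^*)},\qquad h_0(u)=u,\qquad \lambda:=h_1'(p_c)>1,\\ h_y(u)>u\quad\text{for }y>0,\ p_c<u<1.\end{gathered}\tag{8}$$

The first condition gives $h_y(p_c)=p_c$ for every $y$. Errors in the output of the program therefore never move the root off balance.

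Apply Theorem 1 to the program of Lemma 2. Let $\Lambda\ge1$ bound both the number of seats in its rules and the Lipschitz constant of its map (3) in the maximum norm. Add a root type whose rule is the switch nested $m$ times in its root seats.

**Proposition 4.** *Suppose $\rho>0$ and $\min(S^m,\lambda^{m\rho})>\Lambda$. Put $\nu=\rho\ln\lambda/\ln S$. Then:*

*(i) $u_L(\bar p)=\overline{u_L(p)}$, $N_L=\Theta(S^{mL})$ and $u_L'(p_c)=N_L^{\nu+o(1)}$.*

*(ii) Uniformly for $0\le x\le1-p_c$, we have $x\le u_L(p_c+x)-p_c\le N_L^{\nu+o(1)}x$.*

*(iii) Let $x_L=N_L^{-\gamma+o(1)}$. If $\gamma>\nu$, then $u_L(p_c\pm x_L)\to p_c$. If $0<\gamma<\nu$, then $u_L(p_c+x_L)\to1$ and $u_L(p_c-x_L)\to0$.*

Appendix E gives the proof. Part (iii) shows that $\nu$ governs the whole transition window as well as the slope at its centre.

It remains to build a switch from votes. Let $U$ be one root seat, and let $V,V'$ be majorities of $n$ root seats each, with $n$ odd. With control seats $Y,Y^*$, take

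$$\operatorname{Maj}\big(U,\;V\wedge Y,\;V'\vee Y^*\big).\tag{9}$$

This rule has $S=2n+1$, and De Morgan's laws give the symmetry in Eq. (8). When $y^*=1-y$, it reduces to $U$ with probability $(1-y)^2$ and to $\operatorname{Maj}(U,V,V')$ with probability $y^2$. It reduces to each of $U\vee V$ and $U\wedge V'$ with probability $y(1-y)$. Writing $\mu=2u-1$ for the bias of a seat and $g_n(\mu)$ for the bias of $V$, we obtain

$$2h_y(u)-1=(1-y)\mu+y\,g_n(\mu)+\tfrac12y^2\mu\big[1-g_n(\mu)^2\big].\tag{10}$$

For $0<\mu<1$ we have $\mu\le g_n(\mu)<1$, so Eq. (8) holds. The multiplier is $\lambda=a_n+1/2$, where $a_n=g_n'(0)\sim\sqrt{2n/\pi}$. Consequently $\ln\lambda/\ln S\to1/2$.

Given a limit-computable $\nu\in(0,1/2)$, choose $n$ with $\ln\lambda/\ln S>\nu$. Then $\rho=\nu\ln S/\ln\lambda$ is a limit-computable number in $(0,1)$. This fixes the input $\omega$, then $\Lambda$, and finally $m$. Proposition 4 gives a balanced majority hierarchy with exponent $\nu$, and its number of types is independent of all these choices.

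For $\nu=0$, let the root be the majority of one root seat and two relays. Then $N_L=2L+1$ and $G_{L+1}=G_L/2+1\le2$. This proves Theorem 3. ∎

## V. Result III: The Phase Is Undecidable

At any one depth, stability is a finite calculation. A phase theory asks for more, namely whether a design stays stable as it grows.

**Theorem 5.** *Fix $r,s,b,\alpha,\beta$. From any Turing machine one can compute the following objects, each with a number of types bounded by an absolute constant.*

*(a) If $\alpha\beta<K_c$, a balanced majority hierarchy with this property at $a=1$. If the machine never halts, the origin of Eq. (1) is linearly stable at every depth. If it halts, the origin is unstable at all sufficiently large depths.*

*(b) A balanced majority hierarchy and a rational $a\in(0,1)$ with this property. If the machine never halts, every orbit of Eq. (1) converges to the origin at all sufficiently large depths. If it halts, the origin is unstable at all sufficiently large depths.*

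*In neither case can an algorithm decide which alternative holds.*

The hypothesis in (a) says that a single voter would be stable. It cannot be dropped, since $G_L\ge1$. Part (a) concerns linear stability, which is the criterion used in Ref. [1], and makes no claim about the size of the basin. Part (b) shows that undecidability persists for the full nonlinear map. Both are proved in Appendix F.

**Corollary 6: The critical population.** *Let $a=1$ and $\alpha\beta<K_c$. Among balanced majority hierarchies that become unstable, the population at first instability is not bounded by any computable function of the rules.*

Indeed, the hierarchies built for (a) have $N_L\ge3^L$. For a fixed rational $\epsilon$, they obey $G_L\le1+\epsilon$ at all depths if the machine never halts, while instability requires $G_L>1+\epsilon$. A computable bound would leave finitely many $G_L$ to inspect, and so would decide halting.

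## VI. Result IV: Percolation, Ising and Potts Models

Now let each type be a finite two-terminal network whose edges carry types. Start with one root edge, and replace every edge by the network of its type, $L$ times. Then forget the types. The result is a hierarchical lattice with $N_L$ identical bonds, where parallel bonds are allowed.

For $q=1$, open each bond independently with probability $p$, and let $u_L(p)$ be the probability that the terminals are connected. For $q\ge2$, place a $q$-state Potts spin on each vertex, with weight $e^J\ge1$ for each bond whose ends agree. Put

$$p=\frac{e^J-1}{e^J+q-1},\qquad u_L(p)=\frac{q\Pr(\text{terminals agree})-1}{q-1}.\tag{11}$$

For $q=2$, $u_L$ is the Ising correlation between the terminals. In all cases $u_L$ is the *transmissivity* of the lattice. A subnetwork may be replaced by one bond of equal transmissivity, and series and parallel connections act as $\wedge$ and $\vee$ in Eq. (5) [15]. The point $p_c$ is the self-dual point.

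Theorem 1 therefore already describes series-parallel lattices. For the switch we use a Wheatstone bridge with terminals $A,B$ and inner vertices $1,2$. The edges $A1$, $12$ and $2B$ are root edges. The arm $A2$ is a root edge in series with a $y$ edge, and the arm $1B$ is a root edge in parallel with a $y^*$ edge. Appendix G verifies Eq. (8) with $S=5$. The multiplier $\lambda_q$ is that of the ordinary bridge lattice, with $\lambda_1=13/8$ and $\lambda_2=2\sqrt2-1$.

All these networks are planar with their terminals on the outer face, so substitution preserves planarity. Proposition 4 with $\rho=\nu\ln5/\ln\lambda_q$ now gives the following.

**Theorem 7.** *Fix an integer $q\ge1$ and a limit-computable $\nu$ with $0<\nu<\ln\lambda_q/\ln5$. There is a planar hierarchical lattice with at most $d_0$ types on which*

$$u_L(p)\to\begin{cases}0,&p<p_c,\\1,&p>p_c,\end{cases}\qquad u_L(p_c)=p_c,\qquad u_L'(p_c)=N_L^{\nu+o(1)}.$$

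*Its critical window has width $N_L^{-\nu+o(1)}$, in the sense of Proposition 4(iii).*

The upper limits are approximately $0.302$ for percolation and $0.375$ for the Ising model. We do not claim that these intervals are maximal. In the usual notation of finite-size scaling, $1/\nu$ is the product of the dimension and the correlation-length exponent. A planar Ising ferromagnet generated by finitely many rules can thus have exactly the critical temperature of the square lattice, together with an exponent that no algorithm can approximate to a prescribed accuracy.

## VII. Conclusion

For balanced, deterministic and monotone hierarchies, self-similarity places just two restrictions on the gain exponent. It lies in $[0,1/2)$, and it is limit-computable. The eigenvalue classification of Ref. [1] extends to several block types when every block treats the two signs alike. Once blocks may break ties in opposite directions, no algorithm can replace it, even though the hierarchy as a whole remains unbiased.

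Our examples are engineered. Their rules are large, the computing types occupy a vanishing fraction of the population, and the lattices have unbounded degree. We make no claim about typical institutions or about noisy committees. The least number of types needed for an uncomputable exponent is open, as is the corresponding question for lattices of bounded degree.

## Appendix A: Pivotal Voters and the Square-Root Ceiling

Let $f$ be a monotone $\{0,1\}$-valued function of at most $n$ independent bits. Let bit $i$ have variance $\sigma_i^2$ and be pivotal with probability $I_i$. The orthonormal product expansion of $f$ satisfies [16]

$$\hat f(\{i\})=\sigma_iI_i,\qquad \sum_{E\ne\emptyset}\hat f(E)^2=\operatorname{Var}f,\qquad \sum_E|E|\hat f(E)^2=\sum_i\sigma_i^2I_i.\tag{A1}$$

Bounding $|E|$ by $n$ in the terms with $|E|\ge2$ gives

$$\operatorname{Var}f\ge\sum_i\sigma_i^2\Big[\tfrac1nI_i+\big(1-\tfrac1n\big)I_i^2\Big]\ge\sum_i\sigma_i^2I_i^{\,2-1/n},\tag{A2}$$

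where the last step is the weighted arithmetic–geometric mean inequality.

Set $p=1/2$. Since subtrees are independent, the probability $\pi_v$ that voter $v$ is pivotal for the root is the product of the $I_i$ along its path. Apply Eq. (A2) at every block, from the root down. The root and every voter have variance $1/4$, so $\sum_v\pi_v^{2-1/n}\le1$. Russo's formula gives $G_L=\sum_v\pi_v$, and Hölder's inequality gives the upper bound in Eq. (7). For the lower bound, Eq. (A1) applied to the whole hierarchy gives $G_L/4\ge1/4$.

## Appendix B: Series-Parallel Formulas

From Eq. (5), the operation $\vee$ is associative and monotone, with

$$x\vee x'=\frac{x+x'+(q-2)xx'}{1+(q-1)xx'}.$$

We shall use the consequences

$$x\le x\vee x'\le x+qx',\qquad \bar x\le1-x,\qquad 1-\bar x\le qx.\tag{B1}$$

### Removing negation

A *formula* is an expression built from variables and the constant $p_c$ using products, $\vee$ and bars. Any finite system of variables updated by formulas, with all variables starting at $p_c$, is realised by Eq. (3) at $p=p_c$.

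To see this, push the bars down to the variables by De Morgan's laws. Introduce types $j$ and $j^*$ for each variable $v_j$. In the formula for $v_j$, give every occurrence of $v_i$, $\bar v_i$ or $p_c$ its own seat, of type $i$, $i^*$ or relay respectively. This is the rule for $j$. The rule for $j^*$ exchanges $\wedge$ with $\vee$ and starred with unstarred types.

Induction on $\ell$ gives $P_{j^*}^{(\ell)}(\bar p)=\overline{P_j^{(\ell)}(p)}$, so these types form a dual pair. At $p=p_c$, a second induction gives $P_j^{(\ell)}=v_j(\ell)$.

### Thresholds

Given $0<t_-<t_+<1$ and an accuracy $\epsilon>0$, there is a formula $A$, using only products and $\vee$, with

$$A(x)\le\epsilon x^2\quad(x\le t_-),\qquad 1-A(x)\le\epsilon(1-x)\quad(x\ge t_+).\tag{B2}$$

This is a series-parallel amplifier of Moore–Shannon type [17]. Fix $t\in(t_-,t_+)$, and let $A$ be the $\vee$ of $n=\lceil t^{-k}\rceil$ copies of $x^k$. By Eq. (B1), on the two ranges respectively,

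$$A(x)\le qn\,t_-^{k-2}x^2,\qquad 1-A(x)\le q(1-x^k)^n\le qk(1-x)e^{-(n-1)t_+^k}.$$

Both coefficients tend to zero as $k\to\infty$.

### Undoing multiplication by $p_c$

Let $D(z)$ be the $\vee$ of two copies of $z$ and $q-1$ copies of $p_cz$. Then

$$D'(0)=2+(q-1)p_c=1+\sqrt q=1/p_c.$$

The function $p_cD(z)/z$ is smooth and positive on $[0,1]$, and equals one at zero. Hence, for a constant $C_q\ge2$,

$$z\le D(z)\le C_qz,\qquad \big|\ln\big(p_cD(z)/z\big)\big|\le C_qz.\tag{B3}$$

For $q=1$ we may take $C_q=2$.

## Appendix C: Proof of Theorem 1

### What refreshing guarantees

Let the program have $k$ counters besides the spare. To move a counter into an empty one, we test the source. If it was positive, we increment the target and repeat. Moving a value $c$ takes $2c+1$ steps and ends with a reset of the source.

A *round* is one refresh followed by one original instruction. If the counters sum to $\Sigma$, a round lasts $4\Sigma+2k+1$ steps, and it resets every counter, including the spare. In the first refresh all counters are zero, so each is reset before it is ever incremented.

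Let $c(\ell)$ be the value, just before step $\ell$, of the counter which that step addresses. One move contributes at most $4$ to $\sum_\ell2^{-c(\ell)}$, and one round contributes at most $8k+1$. An interval $I$ of steps in which some given counter is never reset meets at most two rounds. For such an interval,

$$\sum_{\ell\in I}2^{-c(\ell)}\le W:=16k+2.\tag{C1}$$

For a small $\epsilon$ to be chosen, define

$$\delta_{-1}=2\epsilon,\qquad \delta_\ell=\epsilon2^{-c(\ell)}+\tfrac12\delta_{\ell-1}.$$

Then $\delta_\ell\le2\epsilon$. Summing the recursion over any interval $I$ gives

$$\sum_{\ell\in I}\delta_\ell\le2\epsilon\Big(1+\sum_{\ell\in I}2^{-c(\ell)}\Big).\tag{C2}$$

### The map

We use a flag $f_i$ for each instruction, a register $z_j$ for each counter, and an output $y$. All start at $p_c$. Let $\kappa$ be a positive integer power of $p_c$, also to be chosen. Take the following threshold formulas, each with accuracy $\epsilon/q$:

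- a reader $A_i$ with thresholds $(p_c/2,\,p_c)$ for the initial instruction;
- a reader $A_i$ with thresholds $(p_c,\,3/4)$ for every other instruction;
- a zero detector $B$ with thresholds $(2\kappa/3,\,3\kappa/4)$.

The unequal thresholds make the uniform initial state read as the initial instruction.

A *transition* $\tau$ is an instruction together with an outcome. Let there be $M$ of them. For instruction $i$ addressing counter $j$, define a weight $w_\tau$ and a proposed register value $\phi_{\tau j}$:

| Outcome | $w_\tau$ | $\phi_{\tau j}$ |
|---|---|---|
| increment | $A_i(f_i)$ | $p_cz_j$ |
| decrement | $A_i(f_i)\,\overline{B(z_j)}$ | $D(z_j)$ |
| reset to $c\in\{0,\omega\}$ | $A_i(f_i)\,B(z_j)$ | $\kappa p_c^{\,c}$ |

For a counter $j$ that $\tau$ does not address, put $\phi_{\tau j}=z_j$. The update is

$$f_i'=\bigvee_{\tau\text{ leading to }i}w_\tau,\qquad z_j'=\bigvee_\tau w_\tau\phi_{\tau j},\qquad y'=\bigvee_{\tau\text{ marked}}w_\tau.\tag{C3}$$

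Every instruction of a refreshed program is the target of some transition, so none of these expressions is empty. They are formulas, and Appendix B turns them into a system of types whose number is independent of $q$ and $\omega$.

### The error estimate

Let $i_\ell$ and $\tau_\ell$ be the true instruction and transition at step $\ell$, and let $c_j$ denote the true counter values. The nominal value of register $j$ is $\xi_j=p_c$ before its first reset and $\xi_j=\kappa p_c^{\,c_j}$ afterwards. Assume $4qM\epsilon\le p_c$. We prove by induction that, before step $\ell$,

$$\big|A_i(f_i)-\mathbf 1[i=i_\ell]\big|\le\tfrac12\delta_{\ell-1},\qquad |\ln(z_j/\xi_j)|\le\tfrac15\tag{C4}$$

for all $i$ and $j$. Both statements hold at $\ell=0$. Suppose they hold up to $\ell$.

*Weights.* If $c_j=0$, then $z_j\ge e^{-1/5}\kappa>3\kappa/4$, so $1-B(z_j)\le\epsilon/q$. If $c_j\ge1$, then $z_j\le e^{1/5}\kappa2^{-c_j}<2\kappa/3$, so

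$$B(z_j)\le(\epsilon/q)\,2^{-c_j}z_j.\tag{C5}$$

By Eq. (B1), both $B(z_j)$ and its bar are within $\epsilon2^{-c_j}$ of their correct truth values. A transition of instruction $i_\ell$ therefore has weight error at most $\delta_{\ell-1}/2+\epsilon2^{-c(\ell)}$. Any other transition has weight at most $\delta_{\ell-1}/2$. Thus

$$\big|w_\tau-\mathbf 1[\tau=\tau_\ell]\big|\le\delta_\ell.$$

*Flags and output.* By Eq. (B1), each new flag and the new output lie within $qM\delta_\ell$ of their correct values. This error is at most $p_c/2\le1/4$, so Eq. (B2) applies to every reader. The reading error is at most $\epsilon M\delta_\ell\le\delta_\ell/2$, which is the first part of Eq. (C4) at $\ell+1$.

*Registers.* We claim that every false transition contributes $w_\tau\phi_{\tau j}\le C_q\delta_\ell z_j$. There are three cases.

- If $\tau$ is not a reset of $j$, then $\phi_{\tau j}\le C_qz_j$.
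- If $\tau$ resets $j$ and $c_j=0$, then $\phi_{\tau j}\le\kappa\le2z_j$.
- If $\tau$ resets $j$ and $c_j\ge1$, Eq. (C5) bounds the term by $A_i(f_i)\epsilon2^{-c_j}z_j$. Either $i\ne i_\ell$ and $A_i(f_i)\le\delta_\ell$, or $i=i_\ell$ and $\epsilon2^{-c_j}\le\delta_\ell$.

Write $\phi=\phi_{\tau_\ell j}$ for the true proposal. Equation (B1) now gives

$$(1-\delta_\ell)\phi\le z_j'\le\phi+qMC_q\delta_\ell z_j.$$

In every case $\phi\ge\kappa p_c^{\,\omega}z_j$. Hence $|\ln(z_j'/\phi)|\le C_*\delta_\ell$, where $C_*=qMC_q/(\kappa p_c^{\,\omega})$ does not depend on $\epsilon$.

At a reset of $j$, the proposal equals the new nominal value, so the previous error is erased. When $j$ is incremented or left alone, the proposal preserves the ratio $z_j/\xi_j$. At a decrement, Eq. (B3) shows that it changes the logarithm of this ratio by at most $C_qz_j\le2C_q\kappa2^{-c(\ell)}$.

Sum these errors from the most recent reset of $j$, including that step, or from the start if there has been none. Equations (C1) and (C2) give

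$$|\ln(z_j'/\xi_j')|\le2C_*\epsilon(W+2)+2C_q\kappa W.$$

Choose $\kappa$ to make the second term at most $1/10$. Then choose $\epsilon$ to make the first at most $1/10$, with $4qM\epsilon\le p_c$. This closes the induction. For $q=1$ all these choices are effective.

We have shown that $|y_{\ell+1}-\chi_\ell|\le qM\delta_\ell\le1/4$. If the counter sum tends to infinity, the first $L$ steps meet only $o(L)$ rounds. Equation (C2) then gives $\sum_{\ell<L}\delta_\ell=o(L)$. ∎

## Appendix D: A Program with Prescribed Frequency

Let $\omega$ encode the sequence $\rho_n\to\rho$. By universality, one counter program $\mathcal P$ computes the pairs

$$\big(\lfloor n\rho_n\rfloor,\;n-\lfloor n\rho_n\rfloor\big),\qquad n=1,2,\dots$$

It writes them alternately into two pairs of counters. The last completed pair, initially $(0,0)$, is left untouched, and the instruction label records where it is.

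Add counters $U$ and $V$. After every step of $\mathcal P$, add the last completed pair to $(U,V)$, using an auxiliary counter to restore the pair. Let $n(j)$ be the index of that pair after step $j$. Then $n(j)\to\infty$, and after $j$ additions

$$U+V=\sum_{i\le j}n(i).$$

It follows that $(U+V)/j\to\infty$. The ratio $U/(U+V)$ is a weighted average of numbers tending to $\rho$, so it also tends to $\rho$.

The other counters sum to $O(j+\omega)$, and one addition changes $U+V$ by $O(j+\omega)$. Along the entire run, therefore, the counter sum $\Sigma$ tends to infinity and $U/\Sigma\to\rho$.

Refresh this program, and mark the instructions that move $U$ to the spare counter and back. A round has $4U+2$ marked steps out of $4\Sigma+2k+1$, and this fraction tends to $\rho$. Round $i$ has length $O(i+\omega)$. Since round lengths tend to infinity, the total length of the earlier rounds grows faster than $i$. An unfinished round is thus negligible, and the limiting frequency is $\rho$. This proves Lemma 2. ∎

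## Appendix E: Gain and Window of a Switched Hierarchy

Here $y_\ell$ denotes the output at $p_c$, and $G_\ell=u_\ell'(p_c)$. Constants may depend on the rules but not on $\ell$. A level-$\ell$ block of a computing type has at most $\Lambda^\ell$ voters. Its value is a nondecreasing, $\Lambda^\ell$-Lipschitz function of $p$.

### Population and slope

The symmetry in Eq. (8) and the duality of $y,y^*$ give $u_\ell(\bar p)=\overline{u_\ell(p)}$ by induction. In particular $u_\ell(p_c)=p_c$.

The root rule has $S^m$ root seats and at most $2S^m$ control seats, so

$$S^mN_\ell\le N_{\ell+1}\le S^mN_\ell+2S^m\Lambda^\ell.$$

Since $S^m>\Lambda$, we obtain $N_L=\Theta(S^{mL})$.

Put $\lambda_\ell=[h_{y_\ell}'(p_c)]^m\ge1$ and $\Pi_L=\prod_{\ell<L}\lambda_\ell$. The function $\ln h_y'(p_c)$ is Lipschitz in $y$, with values $0$ and $\ln\lambda$ at the endpoints. Theorem 1 and Lemma 2 therefore give

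$$\Pi_L=\lambda^{m\rho L+o(L)}=N_L^{\nu+o(1)}.\tag{E1}$$

Since $\lambda^{m\rho}>\Lambda$, the series $\sum_\ell\Lambda^\ell/\Pi_{\ell+1}$ converges. The chain rule and monotonicity give

$$\lambda_\ell G_\ell\le G_{\ell+1}\le\lambda_\ell G_\ell+C\Lambda^\ell.$$

Dividing by $\Pi_{\ell+1}$ and summing yields $G_L=\Theta(\Pi_L)$. This proves (i).

### Finite displacement

For $x\ge0$ put $\Delta_\ell=u_\ell(p_c+x)-p_c$ and $\Phi_\ell(\Delta)=h_{y_\ell}^{\circ m}(p_c+\Delta)-p_c$. Raising $p$ by $x$ raises each control value by between $0$ and $\Lambda^\ell x$. Hence

$$\Delta_\ell\le\Phi_\ell(\Delta_\ell)\le\Delta_{\ell+1}\le\Phi_\ell(\Delta_\ell)+C\Lambda^\ell x.\tag{E2}$$

In particular $\Delta_L\ge x$. Fix $\eta\in(0,1)$. By smoothness there is $\Delta_*\in(0,1-p_c)$, independent of $\ell$, such that

$$e^{-\eta}\lambda_\ell\Delta\le\Phi_\ell(\Delta)\le e^{\eta}\lambda_\ell\Delta\qquad(0\le\Delta\le\Delta_*).\tag{E3}$$

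Define $E_0=x$ and $E_{\ell+1}=e^\eta\lambda_\ell E_\ell+C\Lambda^\ell x$. This sequence is nondecreasing, and the convergent series above gives $E_L\le C'e^{\eta L}\Pi_Lx$.

If $E_L\le\Delta_*$, induction using Eqs. (E2) and (E3) gives $\Delta_L\le E_L$. Otherwise $\Delta_L\le1\le E_L/\Delta_*$. As $\eta$ is arbitrary, this proves (ii). It also proves (iii) above $p_c$ when $\gamma>\nu$.

In the other direction, Eqs. (E2) and (E3) give by induction

$$\Delta_\ell\ge\min\big(\Delta_*,\,e^{-\eta\ell}\Pi_\ell x\big).$$

Let $x=N_L^{-\gamma+o(1)}$ with $0<\gamma<\nu$. For sufficiently small $\eta$ and all large $L$, Eq. (E1) gives $\Delta_\ell\ge\Delta_*$ at $\ell=\lfloor(1-\eta)L\rfloor$. Since $\rho>0$, the number of remaining layers with output at least $3/4$ tends to infinity.

For any $\eta'>0$, compactness and Eq. (8) bound $h_y(u)-u$ below by a positive constant when $y\ge3/4$ and $p_c+\Delta_*\le u\le1-\eta'$. The root value never decreases with level, so it exceeds $1-\eta'$ by level $L$ once $L$ is large. Thus $u_L(p_c+x)\to1$.

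The statements below $p_c$ follow from (i), because $\overline{p_c-x}=p_c+x+O(x^2)$. This proves Proposition 4. ∎

## Appendix F: Proof of Theorem 5

Throughout, $q=1$ and we use the switch (9) with $n=1$. Then $S=3$ and $h_y'(1/2)=1+y^2/2$. The response of a voting rule has slope at most one in each seat, so we may take $\Lambda$ to be the largest number of seats in a rule supplied by Theorem 1.

### Lossless transmission

Take a universal counter program whose input encodes the given machine, and replace halting by an endless loop. Refresh it and mark all the instructions belonging to that loop. By Theorem 1 and $y_0=1/2$, we have $y_\ell\le1/2$ for all $\ell$ if the machine never halts. Otherwise $y_\ell\ge3/4$ eventually.

We must shield the root from the residual errors in $y$. Let $A$ be a threshold formula with thresholds $(1/2,3/4)$ and accuracy $1/(4\Lambda)$, and let it have $C_A$ seats. Add a dual pair $\zeta,\zeta^*$ with

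$$\zeta_{\ell+1}=(\zeta_\ell\vee\zeta_\ell)\,A(y_\ell).$$

The root rule is one switch. Its control $Y$ is the AND of $k\ge2$ seats of type $\zeta$, and $Y^*$ is the OR of $k$ seats of type $\zeta^*$. The hierarchy is balanced by Eq. (8), and $N_L\ge3^L$.

Let a dot denote the derivative in $p$ at $1/2$. Dual types have equal derivatives there, so

$$\big(1+\tfrac12\zeta_\ell^{2k}\big)G_\ell\le G_{\ell+1}\le\big(1+\tfrac12\zeta_\ell^{2k}\big)G_\ell+2k\zeta_\ell^{k-1}\dot\zeta_\ell.\tag{F1}$$

Suppose the machine never halts. Then $A(y_\ell)\le1/(4\Lambda)$, and hence $\zeta_\ell\le\tfrac12(2\Lambda)^{-\ell}$. Also

$$\dot\zeta_{\ell+1}\le2A(y_\ell)\dot\zeta_\ell+2\zeta_\ell C_A\Lambda^\ell\le\tfrac12\dot\zeta_\ell+C_A,$$

so $\dot\zeta_\ell\le2C_A$. Using $\zeta_\ell\le2^{-\ell-1}$ in Eq. (F1) gives

$$G_L\le\exp(4^{-k})\big(1+16kC_A2^{-k}\big)\qquad\text{for all }L.$$

Fix a rational $\epsilon>0$ with $\alpha\beta(1+\epsilon)<K_c$, and compute a $k$ for which this bound is below $1+\epsilon$. The loop is then linearly stable at every depth.

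Suppose instead that the machine halts. Every $\zeta_\ell$ is positive, and eventually $\zeta_{\ell+1}\ge\tfrac34\zeta_\ell(2-\zeta_\ell)$. The map on the right is increasing and attracts $(0,1]$ to $2/3$. Thus $\liminf\zeta_\ell\ge2/3$, and Eq. (F1) makes $G_L$ grow exponentially. This proves (a).

### Global stability

Let $\rho_j=3/4$ if the machine halts within $j$ steps, and $\rho_j=1/4$ otherwise. Encode this sequence in the input of Lemma 2. With $\lambda=3/2$, compute an even $m$ such that $\lambda^{m/4}>\Lambda$, and put $a=\lambda^{-m/2}$. Proposition 4 applies to either limit.

If the machine halts, the loop gain is $\lambda^{mL/4+o(L)}$, which eventually exceeds $K_c$. If it never halts, Proposition 4(ii) and the oddness of $R_L$ give, for all large $L$,

$$0<\frac{\alpha a^{L-1}R_L(e)}{e}\le\lambda^{-mL/4+o(L)}\le\frac1b\qquad(e\ne0).$$

Equation (1) then has the form

$$\theta_{k+1}=(1-t_k)\theta_k+t_k\,x_{k+1}/b,\qquad 0<t_k\le1.$$

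Put $V_k=\max(|x_k|/s,|\theta_k|)$ and suppose $V_k>0$. We have $|x_{k+1}|\le sV_k$, and $s<b$ then gives $|\theta_{k+1}|<V_k$. One further step gives $|x_{k+2}|<sV_k$ and $|\theta_{k+2}|<V_k$.

Thus $V$ never increases, and it strictly decreases over two steps away from the origin. Every orbit is bounded, and by continuity $V$ is constant on its limit set, which is forward invariant. That set must be the origin. This proves (b). ∎

## Appendix G: The Bridge Switch

We use three standard properties of transmissivity [15, 18]. It equals the random-cluster probability that the terminals are connected, and so is nondecreasing in each bond for $q\ge1$. The two-terminal planar dual, with every bond value barred, has the barred transmissivity. Finally, it is a ratio of sums over $\mathbb Z_q$-valued flows, each weighted by the product of the bond values on its support. The flows carry unit flux between the terminals in the numerator and zero flux in the denominator. These sums are polynomial in $q$, and percolation is their value at $q=1$.

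Let $v=uy$ and $v'=u\vee y^*$ be the values of the two modified arms. The bridge is its own dual, with these arms exchanged, which gives the symmetry in Eq. (8). Counting flows gives $H=\mathcal N/\mathcal D$, where

$$\begin{aligned}\mathcal N&=u(v+v'+vv')+u^3+(q-2)\big[3u^2vv'+u^3(v+v')+(q-3)u^3vv'\big],\\ \mathcal D&=1+(q-1)u^2\big[v+v'+vv'+(q-2)uvv'\big]\ \ge1.\end{aligned}$$

In particular $H$ is smooth. Direct expansion gives

$$\mathcal N-u\mathcal D=u(1-u)\big[(1+u)\psi(v,v')+(q-2)vv'\,\psi(u,u)\big],$$

where

$$\psi(x,x')=x+x'-1+(q-1)xx'=[1+(q-1)x']\,(x-\overline{x'}).$$

When $y^*=\bar y$ we have $\overline{v'}=\bar uy$, and so $v-\overline{v'}=y(u-\bar u)$. Therefore

$$h_y(u)-u=y\,u(1-u)(u-\bar u)\,\frac{Q}{\mathcal D},\tag{G1}$$

with

$$Q=(1+u)[1+(q-1)v']+(q-2)uv'[1+(q-1)u].$$

For $q\ge2$ it is immediate that $Q\ge1$. For $q=1$ we have $Q=1+u-uv'\ge1$. The factor $u-\bar u$ is positive above $p_c$, and it vanishes at $p_c$ with derivative $2$. Equation (G1) thus gives the remaining conditions in Eq. (8), with

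$$\lambda_q=1+2p_c(1-p_c)\,\frac{Q}{\mathcal D}\bigg|_{u=v=v'=p_c}>1.$$

Substitution gives $\lambda_1=13/8$ and $\lambda_2=2\sqrt2-1$. This completes the proof of Theorem 7. ∎
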